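# What Is the Price of Not Knowing When to Stop Orthogonal Boosting?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The best time to stop least squares boosting depends on the unknown signal. Jiang (2001) studied an orthonormal base system, for which $t$ steps of boosting keep the $t$ largest sample coefficients. He noted that stopping at the universal threshold of Donoho and Johnstone (1994) comes within a factor of about $2\log n$ of the ideal risk. One may then ask how much prediction error *must* be lost, relative to the best time, because the time has to be chosen from the data. One may also ask whether shrinkage [Friedman (2001)] makes the choice easier.

We answer both questions for a fixed design of size $n$, a complete orthonormal base system, and Gaussian noise of known variance $\sigma^2$. Without shrinkage, the minimax regret over all signals is

$$\{1+o(1)\}\,\frac{4\sigma^2}{e^{1/2}\pi^{3/4}}\;\frac{(\log n)^{1/4}(\log\log n)^{1/2}}{\sqrt n},$$

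and an explicit rule attains it. In particular, no rule has regret $O(n^{-1/2})$ for all signals. A fixed shrinkage factor $\nu$ leaves the order unchanged, and for $\nu\le1/2$ it changes the constant to one of order $\sqrt\nu$.

Stopping rules for boosting and related greedy methods have been proposed by, e.g., Bühlmann (2006) and Stankewitz (2022). General selection methods apply here too, but their risk bounds involve constant factors and complexity penalties [Baraud, Giraud and Huet (2014)]. Bounds based on Stein's unbiased risk estimate need continuity of the fit in the data [Donoho and Johnstone (1995); Bellec and Zhang (2021)], which boosting lacks.

For hard thresholding, the discontinuity adds a density term to Stein's formula [see Tibshirani (2015)]. Deledalle, Peyré and Fadili (2013) estimate this term consistently with a kernel. Our rule follows them, but uses a band-limited kernel, as in the estimation of normal mixtures [Kim (2014)]. The closest method is that of Chen, Lei, Sudijono, Sun and Xie (2025), who use such a kernel for a different compound decision problem and obtain regret $n^{-1/2}$ up to logarithms. Lower bounds by perturbation of a normal mixing law appear in Kim (2014) and Polyanskiy and Wu (2021). We know of no earlier determination of the order of the regret in the present problem.

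## 2 Framework for Stopping Orthogonal Boosting

We observe $y\sim N(\mu,\sigma^2I_n)$ with $\sigma$ known. The base system $\{f_1,\dots,f_n\}$ is orthonormal for $\langle a,b\rangle=n^{-1}\sum a_ib_i$, with norm $\|\cdot\|$. Fix $\nu\in(0,1]$ and put $q=1-\nu$. Boosting proceeds as follows.

1. Set $\hat F_0=0$.
2. At step $t$, choose a base function $f$ maximizing $|\langle y-\hat F_{t-1},f\rangle|$, and set $\hat F_t=\hat F_{t-1}+\nu\langle y-\hat F_{t-1},f\rangle f$.

We write $\hat F_\infty=y$ and $L_t=\|\hat F_t-\mu\|^2/\sigma^2$. A *stopping rule* $\hat t\in\{0,1,\dots,\infty\}$ is any measurable, possibly randomized, function of $y$. The *minimax regrets* against the best fixed time and against the best time in hindsight are

$$\mathcal E_n(\nu)=\inf_{\hat t}\sup_{\mu\in\Re^n}\{EL_{\hat t}-\inf_tEL_t\},\qquad \mathcal E^*_n(\nu)=\inf_{\hat t}\sup_{\mu\in\Re^n}\{EL_{\hat t}-E\inf_tL_t\}.$$

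Clearly $\mathcal E_n\le\mathcal E_n^*$.

It is convenient to index the path by a threshold. The standardized coefficients are $z_i=\sqrt n\langle y,f_i\rangle/\sigma=\theta_i+\epsilon_i$, with $\epsilon_i$ independent $N(0,1)$. Each step multiplies the residual coefficient of largest magnitude by $q$. For $\lambda>0$ define, with $0^0=1$,

$$k_\lambda(z)=\#\{k\ge0:q^k|z|>\lambda\},\qquad \rho_\lambda(z)=q^{k_\lambda(z)}z,\qquad T(\lambda)=\sum_ik_\lambda(z_i).$$

After $T(\lambda)$ steps the residual coefficients are $\rho_\lambda(z_i)$, and the loss is

$$L(\lambda)=n^{-1}\sum_i\{\rho_\lambda(z_i)-\epsilon_i\}^2 .$$

Set $\rho_0=0$ and $T(0)=\infty$. Ties have probability zero, so every fit on the path corresponds to some $\lambda\ge0$. Note that $|\rho_\lambda|\le\lambda$ and that $\rho_\lambda(z)$ is monotone in $\lambda$.

As a function of $z$, $\rho_\lambda$ has slope $q^{k_\lambda(z)}$ and jumps by $-\nu\lambda$ at each point of

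$$J_\lambda=\{\pm\lambda q^{-k}:k\ge0\}\qquad(J_\lambda=\{\pm\lambda\}\text{ if }\nu=1).$$

These points are at least $\nu\lambda$ apart. Put

$$a_\lambda=\rho_\lambda^2-2q^{k_\lambda},\qquad S_\lambda h=2\nu\lambda\sum_{u\in J_\lambda}h(u),\qquad a_0=0,\quad S_0=0.$$

Let $\varphi$ be the standard normal density. If $\theta\sim G$, then $Z=\theta+\epsilon$ has density $p=G*\varphi$, and integration by parts gives the *risk curve*

$$r(\lambda)=E\{\rho_\lambda(Z)-\epsilon\}^2=1+\int a_\lambda p+S_\lambda p.\tag{1}$$

It is continuous, and $r(0)=1$. For a fixed signal, $EL(\lambda)=r(\lambda)$ with $G$ the empirical law of the $\theta_i$. For even $p$, differentiation gives

$$r'(\lambda)=2\nu\sum_{u\in J_\lambda,\,u>0}u\{(1+q)\lambda p(u)+2p'(u)\}.\tag{2}$$

We use (2) only when $\nu=1$ or $p$ is a normal density.

Throughout, $n$ is large and $C,c$ are positive absolute constants. The symbols $O$ and $o$ may depend on $\nu$ and on other quantities declared fixed. We set

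$$\psi_n=\frac{(\log n)^{1/4}(\log\log n)^{1/2}}{\sqrt n},\qquad \Lambda=8\sqrt{\log n},\qquad\Omega=\sqrt{\log n}+2 .$$

## 3 The Price of Stopping

Let $K(x)=\sin(\Omega x)\sin(x)/(\pi x^2)$, and estimate (1) by

$$\hat r(\lambda)=1+n^{-1}\sum_i\{a_\lambda(z_i)+S_\lambda K(\cdot-z_i)\}.$$

The *kernel rule* takes a measurable $\hat\lambda$ that minimizes $\hat r$ over $[0,\Lambda]$ to within $1/n$, and stops at $T(\hat\lambda)$.

**Proposition 1** *(Exact Regret without Shrinkage). Let $\kappa=4e^{-1/2}\pi^{-3/4}=1.028\ldots$. Both $\mathcal E_n(1)$ and $\mathcal E_n^*(1)$ equal $\{\kappa+o(1)\}\psi_n$, and the kernel rule attains this value.*

**Proposition 2** *(Regret with Shrinkage). For each fixed $\nu\in(0,1)$, both $\mathcal E_n(\nu)$ and $\mathcal E^*_n(\nu)$ are of exact order $\psi_n$. If $\nu\le1/2$, then*

$$c\sqrt\nu\le\liminf_n\frac{\mathcal E_n(\nu)}{\psi_n}\le\limsup_n\frac{\mathcal E^*_n(\nu)}{\psi_n}\le C\sqrt\nu .$$

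*The kernel rule attains the upper bounds.*

Where does $\kappa$ come from? Informally, when $\nu=1$ and $G=N(0,1)$, formula (2) shows that all stopping times are equally good. A slight change of $G$ can then hide a narrow dip of the risk curve at any of about $\sqrt{\log n}$ places. At each place, the error in estimating $S_\lambda p$ has variance about $8\lambda^2p(\lambda)\Omega/(\pi n)$. This is largest at $\lambda=2$, where it equals $\kappa^2\Omega/n$. Searching the places costs a further factor $\sqrt{\log\log n}$.

**Remark 1** The universal threshold $\lambda=\sqrt{2\log n}$ does not have small regret. If every $\theta_i=\lambda/2$, its risk is asymptotic to $\frac12\log n$, while boosting forever has risk 1.

The upper bounds are proved in Section 5 and the lower bounds in Sections 6 and 7. Both rest on the next section.

## 4 Loss and Risk along the Boosting Path

**Lemma 1** *(Sums over the Jump Set).*

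*(i) If $h$ is continuously differentiable and $h,h'$ are integrable, then the supremum of $|S_\lambda h|$ and the total variation of $\lambda\mapsto S_\lambda h$ on $[0,\Lambda]$ are at most $2\int(|h|+\Lambda|h'|)$.*

*(ii) Suppose $|h(x)|\le\min(B,|x|^{-1},x^{-2})$ with $B\ge2$. In $S_\lambda h(\cdot-z)$, omit the term from a point of $J_\lambda$ nearest to $z$. The remaining terms have total absolute value at most $C\log B$.*

*Proof.* (i) The two terms with index $k$ vanish at $\lambda=0$ and have total variation at most $2\nu q^k\int_{q^k|u|\le\Lambda}|(uh)'|\,du$. Sum over $k$, using $\nu\sum_{k:\,q^k|u|\le\Lambda}q^k\le\min(1,\Lambda/|u|)$.

(ii) On each side of $z$, the $l$th remaining point is at distance at least $l\nu\lambda/2$. Compare the sum with the integral of the decreasing bound on $|h|$. ∎

**Lemma 2** *(Maximal Inequality). Let $g_1,\dots,g_n$ be independent right-continuous random functions on $[0,\Lambda]$, each with absolute value and total variation at most $B=(\log n)^2$. Suppose $n^{-1}\sum Eg_i(\lambda)^2\le v$ on a nonrandom set $A$, where $v\ge1$. Then*

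$$E\sup_{\lambda\in A}\Big|n^{-1}\sum_i\{g_i(\lambda)-Eg_i(\lambda)\}\Big|^2\le\frac{Cv\log\log n}{n}.$$

*Proof.* Let $V(\lambda)\le B$ be the average variation of the $g_i$ on $[0,\lambda]$. Then

$$n^{-1}\sum_i\{g_i(\lambda)-g_i(\lambda')\}^2\le B|V(\lambda)-V(\lambda')|.$$

So the covering number at radius $s$ in the empirical metric is at most $1+B^2/s^2$. Put $D^2=\sup_An^{-1}\sum g_i^2$. By symmetrization and Dudley's entropy bound [van der Vaart and Wellner (1996), Secs. 2.2–2.3], the left side of the lemma is at most

$$\frac Cn\,E\Big\{\int_0^D\sqrt{\log(2+B^2/s^2)}\,ds\Big\}^2\le\frac Cn\min\{B^2,\ (1+ED^2)\log B\}.$$

The first bound, applied to the $g_i^2$ with $2B^2$ in place of $B$, gives $ED^2\le v+CB^2/\sqrt n\le2v$. Now use the second bound. ∎

In the next lemma the $\theta_i$ are independent of each other and of the noise, and $G$ is their average law. This covers fixed signals as well as samples from a prior. Define

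$$r_*=\min_{[0,\Lambda]}r,\qquad A=\{\lambda\in[0,\Lambda]:r(\lambda)\le r_*+n^{-1/4}\}.$$

**Lemma 3** *(Nearly Optimal Thresholds). The following hold uniformly in the laws of the $\theta_i$.*

*(i) Uniformly in $\lambda\in A$ and $m\ge0$, with $\rho_\lambda=\rho_\lambda(Z)$,*

$$E\rho_\lambda^2I[|\rho_\lambda|>m]=O(n^{-1/4}+e^{-m^2/40}),\qquad E\rho_\lambda^4=O(1).$$

*(ii) There is a random variable $\Xi\ge0$ with $E\Xi=o(\psi_n)$ such that $L(\lambda)\ge L(\Lambda)-\Xi$ for $\lambda>\Lambda$, and*

$$|L(\lambda)-r(\lambda)|\le\Xi+\tfrac12\{r(\lambda)-r_*\}I[\lambda\notin A]\qquad\text{for }\lambda\le\Lambda.$$

*Proof.* We first show that, for $0\le m\le\lambda$,

$$(\rho_\lambda-\epsilon)^2-(\rho_m-\epsilon)^2\ge\tfrac\nu2\rho_\lambda^2I[|\rho_\lambda|>m]-2\epsilon^2I[|\epsilon|>m/4].\tag{3}$$

If $|\rho_\lambda|\le m$, then $\rho_m=\rho_\lambda$. Otherwise $\rho_m=s\rho_\lambda$ with $0\le s\le q$, and the left side is at least

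$$(1-s)\{\rho_\lambda^2/2+(\rho_\lambda^2/2-2|\rho_\lambda\epsilon|)\}.$$

The inner bracket is always at least $-2\epsilon^2$, and it is nonnegative if $|\epsilon|\le m/4$. This proves (3).

For $\lambda\in A$, the left side of (3) has mean at most $n^{-1/4}$. This gives the first claim of (i), which is trivial for $m>\lambda$. Multiplying by $2m$ and integrating over $m\in[0,\lambda]$ gives the second.

For (ii), let $Y(\lambda)$ be the centered average of $\rho_\lambda(z_i)^2-2\epsilon_i\rho_\lambda(z_i)$. Then $L-r=Y+n^{-1}\sum\epsilon_i^2-1$. Replacing the factor $\epsilon_i$ by $\epsilon_iI[|\epsilon_i|\le\Lambda]$ changes $Y$ on $[0,\Lambda]$ by a process whose supremum has $L_2$ norm $o(1/n)$. Hence Lemma 2 and (i) give

$$E\sup_AY^2=O(n^{-1}\log\log n),\qquad E\sup_{[0,\Lambda]}Y^2\le n^{-1+o(1)}.$$

Take

$$\Xi=\Big|n^{-1}\sum\epsilon_i^2-1\Big|+\sup_A|Y|+n^{1/4}\sup_{[0,\Lambda]}Y^2+\frac2n\sum\epsilon_i^2I[|\epsilon_i|>\Lambda/4].$$

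Off $A$, use $|Y|\le\frac12n^{-1/4}+\frac12n^{1/4}Y^2$. For $\lambda>\Lambda$, use (3) with $m=\Lambda$. ∎

## 5 Regret of the Kernel Rule

Let $\mathrm{Reg}_n(\theta)=EL(\hat\lambda)-E\inf_\lambda L(\lambda)$ be the regret in hindsight of the kernel rule at a fixed signal.

**Proposition 3** *(Regret Upper Bounds).*

*(i) For fixed $\nu<1$, $\limsup_n\sup_\theta\mathrm{Reg}_n(\theta)/\psi_n\le C\sqrt\nu/q$.*

*(ii) Let $\nu=1$. Consider signals, along any sequence $n\to\infty$, whose symmetrized empirical laws converge vaguely to a measure $G_\infty$ of mass $\gamma\le1$. If $G_\infty=\gamma N(0,1)$, then $\limsup\mathrm{Reg}_n/\psi_n\le\kappa\sqrt\gamma$. Otherwise $\mathrm{Reg}_n=o(\psi_n)$.*

Every sequence of laws has a vaguely convergent subsequence. Proposition 3 therefore contains the upper bounds of Propositions 1 and 2.

*Proof.* **Step 1: reduction to the kernel term.** The Fourier transform $\hat K$ equals 1 on $|\xi|\le\Omega-1$, vanishes on $|\xi|\ge\Omega+1$, and is linear in between. Also $|K(x)|\le\min(\Omega,|x|^{-1},x^{-2})$. Plancherel's identity and Bernstein's inequality for band-limited functions give

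$$\int K^2=\frac\Omega\pi+O(1),\quad\int K'^2\le C\Omega^3,\quad\int|K|\le C\log\Omega,\quad\int|K'|\le C\Omega\log\Omega.$$

The bias of $\hat r(\lambda)$ is $n^{-1}\sum_iS_\lambda b(\cdot-\theta_i)$, where $b=K*\varphi-\varphi$. The transform $\hat b=(\hat K-1)e^{-\xi^2/2}$ vanishes on $|\xi|\le\Omega-1$. Apply the inequality $\int|h|\le C(\|\hat h\|_{L_2}+\|\hat h'\|_{L_2})$ to $b$ and $b'$. By Lemma 1(i), the bias is uniformly at most $\Omega^Ce^{-(\Omega-1)^2/2}=o(n^{-1/2})$.

Put $g_i(\lambda)=S_\lambda K(\cdot-z_i)$, and

$$X=n^{-1}\sum(g_i-Eg_i),\qquad v(\lambda)=n^{-1}\sum Eg_i(\lambda)^2.$$

Lemma 2 applies to the $g_i$, by Lemma 1(i), and it applies to the $a_\lambda(z_i)$. So $\Delta=\sup_{[0,\Lambda]}|\hat r-r|$ has $E\Delta^2\le n^{-1+o(1)}$. Since $r(\hat\lambda)-r_*\le2\Delta+1/n$,

$$E\{r(\hat\lambda)-r_*\}I[\hat\lambda\notin A]\le n^{1/4}E(2\Delta+1/n)^2=o(\psi_n).$$

Let $\lambda_*$ minimize $r$ on $[0,\Lambda]$. When $\hat\lambda\in A$, we use

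$$r(\hat\lambda)-r_*\le|\hat r-r|(\lambda_*)+\sup_A|\hat r-r|+1/n.$$

By Lemmas 2 and 3(i), the terms $a_\lambda(z_i)$ contribute $o(\psi_n)$ in expectation here. Lemma 3(ii) now gives, uniformly in $\theta$,

$$\mathrm{Reg}_n\le E\sup_A|X|+\sqrt{v(\lambda_*)/n}+o(\psi_n).\tag{4}$$

The steps below show that $v=O(\Omega)$ on $A$, so the middle term is also $o(\psi_n)$. They use

$$v(\lambda)^{1/2}\le2\nu\lambda\Big\{\sum_{u\in J_\lambda}(K^2*p)(u)\Big\}^{1/2}+C\log\Omega,\qquad (K^2*\varphi)(x)\le\frac{C\Omega}{(1+|x|)^4}.\tag{5}$$

The first bound follows from Lemma 1(ii). The second follows from $\int K^2\le C\Omega$ and $K^2\le x^{-4}$.

**Step 2: the case $\nu<1$.** The spacing of $J_\lambda$ gives

$$\sum_{u\in J_\lambda}(1+|u-\theta|)^{-4}\le C\Big(1+\frac1{\nu\lambda}\Big)\{I[|\theta|>\lambda/2]+(1+\lambda)^{-2}\}.$$

On $A$ we have $E\rho_\lambda^2\le2r(\lambda)+2\le6$. Therefore

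$$G(|\theta|>\lambda/2)\le2P(|Z|>\lambda/2)\le2P(|\rho_\lambda|>q\lambda/2)\le48/(q\lambda)^2.$$

By (5), on $A$,

$$v(\lambda)\le C\Omega q^{-2}(\nu^2\lambda^2+\nu\lambda)\min(1,\lambda^{-2})+C\log^2\Omega\le C\nu\Omega/q^2.$$

Lemma 2 and (4) prove (i).

**Step 3: large thresholds when $\nu=1$.** Symmetrizing $G$ changes neither $r$ nor $v$, so we take $p=p_n$ even. Let $\lambda\in A$ with $\lambda\ge2$. If $||\theta|-\lambda|\le\lambda^{3/4}$, then $P(\lambda-1<|Z|\le\lambda\mid\theta)\ge\varphi(\lambda^{3/4}+1)$. By Lemma 3(i), and since $\lambda\le\Lambda$,

$$G(||\theta|-\lambda|\le\lambda^{3/4})\le\frac{C\{n^{-1/4}+e^{-(\lambda-1)^2/40}\}}{\varphi(\lambda^{3/4}+1)}\le C\lambda^{-3}.$$

For all other $\theta$, $(1+|\theta\pm\lambda|)^{-4}\le\lambda^{-3}$. Thus (5) gives $v(\lambda)\le C\Omega/\lambda+C\log^2\Omega$. For fixed $m\ge2$, Lemma 2 yields

$$E\sup_{A\cap[m,\Lambda]}|X|\le Cm^{-1/2}\psi_n.\tag{6}$$

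**Step 4: bounded thresholds when $\nu=1$.** Divide $[0,\Lambda]$ into cells of length $(m^2\Omega)^{-1}$, and let $\underline\lambda$ be the left endpoint of the cell containing $\lambda$. On $[0,m]$ we have $Eg_i'(\lambda)^2\le Cm^2\Omega^3$, and hence $E\{g_i(\lambda)-g_i(\underline\lambda)\}^2\le C\Omega/m^2$.

Apply Lemma 2 to these differences. At the endpoints use the maximal form of Bernstein's inequality [Boucheron, Lugosi and Massart (2013), Chap. 2]. If $N_n\ge1$ bounds the number of cells meeting $A\cap[0,m]$, then

$$E\sup_{A\cap[0,m]}|X|\le\Big\{\frac{2\log(2N_n)}n\sup_{[0,m]}v\Big\}^{1/2}+\frac Cm\psi_n+o(\psi_n).\tag{7}$$

The entire functions $p_n$ converge to $p_\infty=G_\infty*\varphi$ locally uniformly in the complex plane. Also $K^2/\int K^2$ is an approximate identity. So (5) gives, uniformly on $[0,m]$,

$$v(\lambda)/\Omega\le8\lambda^2p_\infty(\lambda)/\pi+o(1).$$

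The risk curves $r_n(\lambda)=1+\int_{-\lambda}^\lambda(u^2-2)p_n(u)\,du+4\lambda p_n(\lambda)$ converge in the same way to an entire function $r_\infty$. By (2), $r_\infty$ is constant exactly when $\lambda p_\infty+2p_\infty'=0$. This means $p_\infty=\gamma(4\pi)^{-1/2}e^{-\lambda^2/4}$, that is, $G_\infty=\gamma N(0,1)$.

In that case $\max_\lambda8\lambda^2p_\infty(\lambda)/\pi=\gamma\kappa^2$. We may take $N_n=O(\Omega)$, so the first term of (7) is at most $\{\kappa\sqrt\gamma+o(1)\}\psi_n$.

Otherwise, pass to a subsequence along which $r_*$ converges. The limit of $r_n-r_*$ is not identically zero. Choose a disc containing $[0,m]$ on whose boundary this limit has no zero. By Hurwitz's theorem, $r_n-r_*$ has a fixed number $d$ of zeros in the disc. Let $P_n$ be the monic polynomial with these zeros. By the minimum modulus principle, $|(r_n-r_*)/P_n|$ is bounded below on the disc, uniformly in $n$.

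Hence $|P_n|=O(n^{-1/4})$ on $A\cap[0,m]$. This set is therefore empty, or lies within $O(n^{-1/(4d)})$ of $d$ points. So $N_n=O(1)$, and the first term of (7) is $o(\psi_n)$.

In both cases, combine (4), (6) and (7), and let $m\to\infty$. ∎

## 6 Lower Bounds from a Flat Risk Curve

A flat stretch at the minimum of a risk curve can conceal a dip. To make the dip as narrow as the kernel $K$, we need a prior with enough mass far from the origin. Let $\tau=\log n$, and let $W$ be the law $N(0,\tau^2)$.

**Proposition 4** *(Minimax Lower Bound). Fix $\nu\in(0,1]$, a compact interval $I\subset(0,\infty)$ with an interior point $\lambda_0$, and a positive multiple $p$ of a centered normal density of variance at least 1. Suppose that for all large $n$ there is a probability law $G_0$, with $p_0=G_0*\varphi$ and risk curve $r_0$, such that*

*(a) $G_0\ge n^{-o(1)}W$;*

*(b) $p_0\ge p$;*

*(c) $r_0\le\min_{[0,\Lambda]}r_0+n^{-1/2}$ on $I$.*

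*Then*

$$\liminf_n\frac{\mathcal E_n(\nu)}{\psi_n}\ge2\nu\lambda_0\Big\{\frac1\pi\sum_{u\in J_{\lambda_0}}p(u)\Big\}^{1/2}.$$

*Proof.* **Step 1: the alternatives.** Fix $\eta\in(0,1/4)$ and an integer $k_0\ge0$, with $k_0=0$ if $\nu=1$. Put

$$\omega=(1-2\eta)\sqrt{\log n},\qquad M=\lfloor\omega^{1-2\eta}\rfloor,\qquad\lambda_j=\lambda_0+j\omega^{\eta-1}\quad(0\le j\le M).$$

Then $\lambda_j\to\lambda_0$ uniformly in $j$. Let $J^j=\{\pm\lambda_jq^{-k}:0\le k\le k_0\}$ and $\Sigma=\sum_{u\in J^0}p(u)$. All estimates below are uniform in $j$.

Let $h(x)=e^{-x^2}\sin(\omega x)/(\pi x)$. Its Fourier transform is the convolution of $I_{[-\omega,\omega]}$ with the $N(0,2)$ density. Obtain $\tilde h$ by restricting this transform to $|\xi|\le(1-\eta)\sqrt{\log n}$. Then

$$\sup|h-\tilde h|=O(n^{-\eta^2/4}).\tag{8}$$

Write $\beta=\tau^2/(1+\tau^2)$ and $\chi(x)=\exp[-x^2/\{2(1+\tau^2)\}]$. A Gaussian integral gives

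$$\int\varphi(x-\theta)e^{-\theta^2/(2\tau^2)}e^{i\xi\theta/\beta}\,d\theta=\sqrt\beta\,e^{-\xi^2/(2\beta)}\chi(x)e^{i\xi x}.\tag{9}$$

By Fourier inversion, $\chi(x)\tilde h(x-u)=(w_u*\varphi)(x)$ for a real function $w_u$, where $|w_u|$ is at most $n^{(1-\eta)/2}$ times the density of $W$. For $1\le j\le M$ define

$$b_j(x)=\chi(x)\sum_{u\in J^j}p(u)\tilde h(x-u),\qquad \alpha^2=\frac{2\pi(1-2\eta)\log M}{n\omega\Sigma},$$

$$G_j=\Big(1+\alpha\int b_j\Big)G_0-\alpha\sum_{u\in J^j}p(u)w_u(\theta)\,d\theta.$$

By (8), $\int(1+x^2)|b_j|=O(\log\omega)$. Also $\alpha=n^{-1/2+o(1)}$, and $\alpha\omega$ has order $\psi_n$. By (a), $G_j$ is therefore a probability law. Its marginal density is $p_j=(1+\alpha\int b_j)p_0-\alpha b_j$. Let $P_j$ and $E_j$ refer to drawing the $\theta_i$ independently from $G_j$.

**Step 2: the index cannot be identified.** By (a), $p_0\ge n^{-o(1)}\chi$. So by (8), replacing $\tilde h$ by $h$ changes $b_j/p_0$ by $o(1)$ uniformly. After this replacement, use $\chi\le1$ and (b). We obtain $\sup|b_j/p_0|=O(\omega)$ and

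$$\int b_j^2/p_0\le\{1+o(1)\}\,\omega\Sigma/\pi.$$

Indeed, $\int h(x-u)^2/p(x)\,dx\sim\omega/\{\pi p(u)\}$, and the cross terms between distinct $u$ are $O(\log\omega)$.

Thus $\zeta=p_j/p_0-1$ tends to zero uniformly, and $n\int\zeta^2p_0\le\{2(1-2\eta)+o(1)\}\log M$. Expanding $\log(1+\zeta)$ shows that, under $P_j$, the log likelihood ratio of the data has mean at most $\{1-2\eta+o(1)\}\log M$ and variance $O(\log M)$. By Chebyshev's inequality, the likelihood ratio exceeds $M^{1-\eta}$ with probability $o(1)$. Hence, for disjoint events $B_j$ determined by the data and any independent randomization,

$$\frac1M\sum_jP_j(B_j)\le o(1)+M^{-\eta}\sum_jP_0(B_j)=o(1).\tag{10}$$

**Step 3: each alternative has a dip.** Formula (1) is affine in the density, and $|a_\lambda(x)|\le x^2+2$. So the risk curve of $G_j$ satisfies, uniformly on $[0,\Lambda]$,

$$r_j(\lambda)=c_j+\Big(1+\alpha\int b_j\Big)\{r_0(\lambda)-\min_{[0,\Lambda]}r_0\}-\alpha S_\lambda b_j+o(\psi_n),$$

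where $c_j$ does not depend on $\lambda$. The second term is nonnegative, and it is $o(\psi_n)$ on $I$.

Let $x_u$ be a point of $J_\lambda$ nearest to $u$. By (8), Lemma 1(ii), and $S_\lambda\chi=O(\tau+\Lambda)$,

$$S_\lambda b_j=2\nu\lambda\sum_{u\in J^j}p(u)\chi(x_u)h(x_u-u)+O(\log\omega).$$

Since $\lambda\le|x_u|$ and $h$ has a Gaussian envelope, this is always $O(\omega)$. It is $o(\omega)$ outside

$$U_j=\{\lambda>0:\ \mathrm{dist}(J_\lambda,J^j)\le\omega^{\eta/2-1}\}.$$

It is $\{1+o(1)\}2\nu\lambda_0\Sigma\omega/\pi$ when $|\lambda-\lambda_j|\le n^{-1/4}$. With $\Gamma=(1-2\eta)^{3/2}\,2\nu\lambda_0\sqrt{\Sigma/\pi}$, we conclude that

$$r_j(\lambda)\ge c_j-o(\psi_n)-O(\psi_n)I[\lambda\in U_j]\qquad(0\le\lambda\le\Lambda),\tag{11}$$

$$r_j(\lambda)=c_j-\{\Gamma+o(1)\}\psi_n\qquad(|\lambda-\lambda_j|\le n^{-1/4}).\tag{12}$$

The sets $U_j$ are disjoint. This is clear if $\nu=1$. Otherwise, $\lambda\in U_j$ puts some $\lambda q^l$, with $l$ an integer, within $\omega^{\eta/2-1}$ of $\lambda_j$. Since all $\lambda_j\to\lambda_0$, only one $l$ is possible for a given $\lambda$. The spacing of the $\lambda_j$ then leaves only one $j$.

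Now take any stopping rule. Let $\tilde\lambda$ be a corresponding threshold, truncated at $\Lambda$. By Lemma 3(ii),

$$L_{\hat t}\ge\min\Big\{r_j(\tilde\lambda),\ \min_{[0,\Lambda]}r_j+\tfrac12n^{-1/4}\Big\}-2\Xi .$$

The second entry of the minimum exceeds $c_j$, by (11). Applying (10) to $B_j=\{\tilde\lambda\in U_j\}$ gives

$$\frac1M\sum_j(E_jL_{\hat t}-c_j)\ge-o(\psi_n).\tag{13}$$

**Step 4: a fixed time reaches the dip.** For the given $j$, let $t(\theta)=\lfloor E\{T(\lambda_j)\mid\theta\}\rfloor$. Let $\mathcal G$ be the event that $t(\theta)=T(\lambda)$ for some $|\lambda-\lambda_j|\le n^{-1/4}$. We claim that $P_j(\mathcal G^c)=O(n^{-2})$.

First, $|k_\lambda(z)-k_\lambda(z')|\le1+|z-z'|/(\nu\lambda)$. So, given $\theta$, the summands of $T(\lambda_j)$ have bounded central moments of every order. A twelfth moment bound gives $|T(\lambda_j)-t(\theta)|\le n^{2/3}$ except with probability $O(n^{-2})$.

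Second, $p_j\ge p/2$. So each of the two intervals of length $n^{-1/4}$ adjacent to $\lambda_j$ contains more than $n^{2/3}$ of the $|z_i|$, except with probability $O(n^{-2})$. The function $T$ has unit jumps, including one at each $|z_i|$. This proves the claim.

It remains to control the loss off $\mathcal G$. Let $|\cdot|$ denote the Euclidean norm. The residual norm after $t$ steps equals

$$\min\Big\{|(q^{k_i}z_i)_{i\le n}|:\ k_i\in\{0,1,\dots\},\ \sum k_i=t\Big\},$$

because boosting selects the $t$ largest of the available decrements $(1-q^2)q^{2k}z_i^2$. This norm is thus a 1-Lipschitz function of $z$.

If $P(\mathcal G^c\mid\theta)\le1/2$, then $\mathcal G$ occurs for some noise vector of norm at most $2\sqrt n$. For that vector the residual norm at time $t(\theta)$ is $O(\sqrt n)$. Hence $L_{t(\theta)}=O(1+|\epsilon|^2/n)$ for every noise vector, and the Cauchy–Schwarz inequality gives

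$$\inf_tE(L_t\mid\theta)\le E\Big\{\sup_{|\lambda-\lambda_j|\le n^{-1/4}}L(\lambda)\,\Big|\,\theta\Big\}+O\{P(\mathcal G^c\mid\theta)^{1/2}\}.$$

For the other $\theta$ the same bound holds, because $EL_\infty=1$. By (11) and (12), the thresholds in the supremum lie in the set $A$ of $r_j$. So Lemma 3(ii) and (12) yield

$$E_j\inf_tE(L_t\mid\theta)\le c_j-\{\Gamma-o(1)\}\psi_n.\tag{14}$$

The worst-case regret is at least its average over these priors. Thus (13) and (14) give $\liminf\mathcal E_n/\psi_n\ge\Gamma$. Let $\eta\to0$ and, if $\nu<1$, let $k_0\to\infty$. ∎

## 7 Flat Risk Curves with and without Shrinkage

**Lower bound in Proposition 1.** The prior $N(0,1)$ has a flat risk curve, but its tails are too light for (a). We add a wide normal component and cancel its effect near the origin to high order.

Let $k=\lceil\log n/\log\log n\rceil$, $\delta=100^{-k}=n^{-o(1)}$, and $b=2\beta-1\in(0,1)$. With $V$ standard normal, define

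$$Q(\theta)=\sum_{l<k}\frac{b^l}{l!}E(\theta+iV/\sqrt2)^{2l},\qquad w(\theta)=\frac{e^{-\theta^2/(2\tau^2)}}{\sqrt{4\pi\beta}},\qquad g=\varphi+\delta w-\delta\varphi Q.$$

The polynomial $Q$ is real, and

$$|Q(\theta)|\le8^kE\exp\{(\theta^2+V^2/2)/8\}\le2\cdot8^ke^{\theta^2/8}.$$

Hence, for large $n$,

$$\delta\varphi|Q|\le\delta8^ke^{-3\theta^2/8}\le\tfrac13\sqrt\delta\,e^{-3\theta^2/8}\le\sqrt{\delta\varphi w}\le\tfrac12(\varphi+\delta w).$$

So $g\ge(\varphi+\delta w)/2$.

Let $\varphi_2(x)=(4\pi)^{-1/2}e^{-x^2/4}$. Under the prior $N(0,1)$, the law of $\theta$ given $Z=x$ is $N(x/2,1/2)$. Then $\theta+iV/\sqrt2$ is rotation invariant about $x/2$, so its $2l$th moment is $(x/2)^{2l}$. By (9), $w*\varphi=\varphi_2e^{bx^2/4}$. Consequently

$$g*\varphi=\varphi_2P,\qquad P(x)=1+\delta\sum_{l\ge k}\frac{(bx^2/4)^l}{l!}.$$

The total mass of $g$ is $s_n=1+O(\delta\tau)\to1$. Let $G_0$ have density $g/s_n$. Then (a) holds, and (b) holds with $p=\gamma\varphi_2$ for any fixed $\gamma\in(0,1)$. By (2), $r_0'=4\lambda\varphi_2P'/s_n\ge0$, and

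$$r_0(3)-r_0(0)\le C\{P(3)-1\}\le C(9/4)^k/k!=n^{-1+o(1)}.$$

So (c) holds with $I=[1,3]$. Proposition 4, with $\lambda_0=2$ and $\gamma\to1$, gives the constant $4\{2\varphi_2(2)/\pi\}^{1/2}=\kappa$. ∎

**Lower bound in Proposition 2.** With shrinkage, very large coefficients leave a residual between $q\lambda$ and $\lambda$. We arrange these residuals to balance exactly the cost of fitting pure noise.

By (2), the quantity $-r'(\lambda)/\lambda$ for the point mass at zero is

$$H_0(\lambda)=2\nu\sum_{k\ge0}u_k\varphi(u_k)(2q^{-k}-1-q),\qquad u_k=\lambda q^{-k}.$$

This function is positive and continuous. Shifting the index shows that $H_0(\lambda/q)<H_0(\lambda)$. For $\lambda\ge1$ the $u_k$ are at least $\nu$ apart, so $H_0\le4\nu\sum u_k^2\varphi(u_k)\le C$.

For the prior $W$, with marginal density $p_W$, the same quantity is $H_+-H_-$, where

$$H_+=\frac{4\nu}{1+\tau^2}\sum_kq^{-k}u_kp_W(u_k),\qquad H_-=2\nu(1+q)\sum_ku_kp_W(u_k).$$

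Again $H_+(\lambda/q)\le H_+(\lambda)$. Sums of $u\varphi(u)$ or $u^2\varphi(u)$ over geometric progressions of ratio $q$ are bounded in terms of $q$ alone. So $H_-=O(1)$ uniformly in $\lambda>0$, and $H_+=O(1)$ uniformly in $\lambda\ge1$.

Put $\delta=1/\log n$ and $H=H_0+\delta(H_+-H_-)$. Let $[\lambda]$ be the point of $[1,1/q)$ of the form $\lambda q^l$, with $l$ an integer. The differences $H_0(qx)-H_0(x)$ and $H_0(x)-H_0(x/q)$ are bounded away from zero for $x\in[1,1/q]$. Therefore, for large $n$, we have $0<H\le C$ on $[1,1/q]$ and

$$H(\lambda)\ge H([\lambda])\quad(\lambda<1),\qquad H(\lambda)\le H([\lambda])\quad(\lambda\ge1/q).\tag{15}$$

Let $\Pi$ be the measure $H(x)\,dx/\{(1-q^2)x\}$ on $[1,1/q)$, and let $\Pi_N$ be its image under $x\mapsto q^{-N}x$. Take

$$G_0=s_n^{-1}\{\text{point mass at }0+\delta W+\Pi_N\},$$

where $s_n$ is the total mass. It satisfies $s_n\le\bar s=2+C\log(1/q)/(1-q^2)$. Then (a) holds, and (b) holds with $p=\varphi/\bar s$.

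To verify (c), let $N\to\infty$ with $n$ fixed. For $x\ne[\lambda]$, the residual $\rho_\lambda(q^{-N}x+\epsilon)$ tends to the largest number $xq^l$ not exceeding $\lambda$. This limit does not depend on $\epsilon$. The contribution of $\Pi_N$ to the risk curve converges uniformly on $[0,\Lambda]$, because the residuals are bounded by $\Lambda$ and $\Pi$ has a bounded density.

The square of the limiting residual jumps by $(1-q^2)\lambda^2$ when $[\lambda]$ passes $x$. So the limiting contribution has derivative

$$(1-q^2)\lambda^2\cdot\frac{H([\lambda])}{(1-q^2)[\lambda]}\cdot\frac{[\lambda]}\lambda=\lambda H([\lambda]).$$

The whole limiting risk curve thus has derivative $\lambda\{H([\lambda])-H(\lambda)\}/s_n$. By (15), it attains its minimum throughout $I=[1,1/q]$. Choosing $N=N(n)$ large enough gives (c).

Proposition 4 now gives $\liminf\mathcal E_n(\nu)/\psi_n>0$. If $\nu\le1/2$, then $\bar s\le C$ and $1<\lambda_0<2$, and at least $c/\nu$ points of $J_{\lambda_0}$ lie in $[1,4]$. The lower bound is then at least $c\sqrt\nu$. ∎

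**Remark 2** For $\nu=1$, the boosting path is also the path of hard thresholding and of best subset selection. Proposition 1 holds with the same constant when the benchmark is the best nonrandom threshold. The upper bound follows from the bound in hindsight. For the lower bound, (12) replaces Step 4.

**Remark 3** A limit law with an atom is not a multiple of $N(0,1)$. By Proposition 3(ii), the kernel rule without shrinkage therefore has regret $o(\psi_n)$ uniformly over signals in which at least a fixed positive fraction of the coefficients vanish.

## 8 Brief Conclusions

For a complete orthonormal base system and Gaussian noise of known variance, a stopping rule can match the expected loss of the best time in hindsight up to a vanishing additive error, uniformly over all signals. Without shrinkage, the smallest possible error is asymptotic to $\kappa\sigma^2\psi_n$. The hardest signals are those whose coefficients have nearly the same distribution of magnitudes as the noise.

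Fixed shrinkage does not improve the order $\psi_n$, though small steps reduce the constant in proportion to $\sqrt\nu$, up to absolute factors. We have not determined the exact constant for $\nu<1$, and the results do not cover step sizes that decrease with $n$.
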